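\documentclass[]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\real}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\co}{\overline{\textup{co}}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for Discontinuous Bounded Confidence
Opinion Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This note concerns the continuous-time Hegselmann-Krause model with
finitely many scalar opinions and symmetric interactions. Ceragioli and
Frasca proved that each of its Krasovskii solutions converges to a clustered
equilibrium. We derive their theorem from one inequality: the sum of the
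pairwise distances between opinions decreases at least as fast as the agents
move. The proof needs no ordering of the agents, no a priori bound and no
invariance principle. We also correct their robustness criterion: when all
Krasovskii solutions are admitted, an equilibrium is robust to the addition
of one agent exactly when its clusters are more than $2$ apart.
\end{abstract}

\section{Introduction and Preliminaries}

In bounded confidence models, individuals ignore the opinions that are too
far from their own, and a population may therefore split into groups that
never agree. The best known model of this kind is that of Hegselmann and
Krause~\cite{HK}. Its symmetric continuous-time variant, introduced
in~\cite{BHT}, is a discontinuous differential equation. Generalized
solutions of this equation can branch, slide along a discontinuity, and
separate agents who were in agreement. The purpose of this note is to prove
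their convergence without examining any of these behaviors.

\subsection*{Problem Statement and Contribution}

The agents are the elements of $\I=\{1,\dots,N\}$, and their opinions
$x_i(t)\in\real$ evolve according to
\begin{equation}\label{eq:HK}
\dot x_i=f_i(x):=\sum_{j\in\I}s(x_j-x_i)(x_j-x_i),\qquad i\in\I,
\end{equation}
where $s$ is the indicator function of the open interval $(-1,1)$. The set of
clustered configurations is
\[
F=\big\{x\in\real^N \,:\, |x_i-x_j|\notin(0,1)\text{ for all }i,j\in\I\big\}.
\]
The main theorem of Ceragioli and Frasca~\cite[Theorem~2]{CF} states that $F$
is the set of Krasovskii equilibria of~\eqref{eq:HK}, and that every
Krasovskii solution converges to a point of $F$.

Our contribution is a short proof of this theorem, for every initial condition
and every solution. We show that the function
\begin{equation}\label{eq:V}
V(x)=\sum_{i<j}|x_i-x_j|
\end{equation}
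satisfies $\frac{d}{dt}V(x)\le-\sum_i|\dot x_i|$ almost everywhere along
solutions. A solution then has length at most $V(x(0))$, so it has a limit.
The same computation places the limit in $F$. The whole proof is contained in
Sections~\ref{sec:weights} and~\ref{sec:convergence}.

The report~\cite{CF} also gives a criterion for an equilibrium to withstand
the arrival of one more agent. That criterion does not hold as stated,
because of a sliding mode. Section~\ref{sec:robustness} gives the correct
condition, which is simpler.

\subsection*{Related Works}

Blondel, Hendrickx and Tsitsiklis~\cite{BHT} proved convergence for
``proper'' solutions, which exist for almost every initial condition and keep
the agents in a fixed order. Their idea is that the sum of the $k$ smallest
opinions is monotone and bounded for each $k$. The extension to all Krasovskii
solutions in~\cite{CF} relies on a quadratic Lyapunov function and a nonsmooth
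invariance principle. Hendrickx and Tsitsiklis~\cite{HT} developed the partial
sums into a convergence theorem for all cut-balanced consensus systems. Their
theorem already implies that trajectories have finite length. For
vector-valued opinions, convergence of Filippov solutions is deduced
from~\cite{HT} in~\cite{SR}, and proved by an energy argument in~\cite{PR}.

The arguments of~\cite{BHT,HT} are the closest to ours, since $V$ is a linear
combination of the partial sums; we compare them in
Section~\ref{sec:compare}. The function $V$ is itself classical. Up to
normalization it is Gini's mean difference, and its decrease under transfers
from richer to poorer individuals goes back at least to Dalton~\cite{Dalton}.
In discrete time, Chazelle~\cite{Chazelle} bounds the $s$-energy of averaging
systems by means of rank-weighted pairwise distances between sorted agents.
What we add is the observation that $V$, differentiated in the
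form~\eqref{eq:V}, controls the speed directly, so that the agents never have
to be sorted.

\subsection*{Notation and Preliminaries}

We write $\|v\|_1=\sum_i|v_i|$ and set $\sgn(0)=0$. A sum over $i,j$ runs over
all ordered pairs of agents.

A \emph{Krasovskii solution} of~\eqref{eq:HK} on $[0,T)$, with
$0<T\le\infty$, is a locally absolutely continuous curve such that
$\dot x(t)\in\K f(x(t))$ for almost every $t$, where
\[
\K f(x)=\bigcap_{\delta>0}\co\,\{f(y)\,:\,\|y-x\|_1<\delta\}
\]
and $\co$ denotes the closed convex hull. Note that $f(x)\in\K f(x)$. A
solution is \emph{complete} if $T=\infty$, and a \emph{Krasovskii equilibrium}
is the value of a constant solution.

We quote a single fact about discontinuous equations: if the right-hand side
is measurable and locally bounded, as $f$ is, then a local Krasovskii solution
starts from every point~\cite{Hajek}. It is used only to continue solutions.

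\section{Analysis and Results}

We first describe the velocities that a Krasovskii solution can have, then
prove convergence, and finally turn to robustness.

\subsection{Interaction Weights}\label{sec:weights}

Call a symmetric matrix $(a_{ij})$ with entries in $[0,1]$ \emph{admissible}
at $x$ if $a_{ij}=s(x_j-x_i)$ whenever $|x_i-x_j|\ne1$. The next lemma is the
usual description of the convexified dynamics (cf.~\cite{CF,PR}); we include
its proof.

\begin{lemma}[Symmetric weights]\label{lem:weights}
For every $v\in\K f(x)$ there is a matrix admissible at $x$ such that
$v_i=\sum_ja_{ij}(x_j-x_i)$ for all $i\in\I$.
\end{lemma}

\begin{proof}
The vectors of this form make up a compact convex set $C$. For $y$ near $x$
the matrix $(s(y_j-y_i))$ is admissible at $x$, so the distance from $f(y)$ to
$C$ tends to $0$ as $y\to x$. Each closed $\varepsilon$-neighborhood of $C$,
being convex, therefore contains $\K f(x)$. Hence $\K f(x)\subset C$.
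\end{proof}

For such a vector $v$ and any $r\in\real^N$, exchanging $i$ and $j$ gives the
familiar identity
\begin{equation}\label{eq:sym}
\sum_ir_iv_i=-\frac12\sum_{i,j}a_{ij}(r_i-r_j)(x_i-x_j).
\end{equation}

\subsection{Convergence}\label{sec:convergence}

\begin{theorem}[Convergence]\label{th:convergence}
The Krasovskii equilibria of~\eqref{eq:HK} are exactly the points of $F$.
Every maximal Krasovskii solution is complete, converges to a point of $F$ as
$t\to\infty$, and satisfies
\begin{equation}\label{eq:length}
\int_0^\infty\|\dot x(t)\|_1\,dt\le\sum_{i<j}|x_i(0)-x_j(0)|.
\end{equation}
\end{theorem}

\begin{proof}
Let $x(\cdot)$ be a maximal solution, defined on $[0,T)$. We bound its length,
locate its limit, and then read off the equilibria.
\begin{enumerate}[i)]
\item The functions $|x_i-x_j|$ are locally absolutely continuous. So, at
almost every time, they and $x$ are differentiable and $\dot x\in\K f(x)$. At
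such a time
\[
\frac{d}{dt}|x_i-x_j|=\sgn(x_i-x_j)(\dot x_i-\dot x_j).
\]
This holds also when $x_i=x_j$, for then $|x_i-x_j|$ is at a minimum and both
sides vanish. Put
\[
r_i=\sum_k\sgn(x_i-x_k).
\]
If $x_i>x_j$, then $r_i-r_j\ge2$: every $k$ contributes a nonnegative amount
to this difference, and $k=i$ and $k=j$ contribute $1$ each. With the weights
of Lemma~\ref{lem:weights}, identity~\eqref{eq:sym} now gives
\begin{equation}\label{eq:key}
\begin{aligned}
\frac{d}{dt}V(x)=\sum_ir_i\dot x_i
&=-\frac12\sum_{i,j}a_{ij}(r_i-r_j)(x_i-x_j)\\
&\le-\sum_{i,j}a_{ij}|x_i-x_j|\le-\|\dot x\|_1.
\end{aligned}
\end{equation}
Since $V\ge0$, we obtain $\int_0^T\|\dot x\|_1\,dt\le V(x(0))$. Thus $x(t)$
has a limit $x^*$ as $t\to T$. If $T$ were finite, a local solution from $x^*$
would extend $x(\cdot)$; hence $T=\infty$.

\item Suppose that $d=|x_i^*-x_j^*|\in(0,1)$ for some $i,j$. For all large $t$
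we have $d/2<|x_i-x_j|<1$, which forces $a_{ij}=a_{ji}=1$.
By~\eqref{eq:key}, $\frac{d}{dt}V(x)\le-d$ for almost all large $t$,
contradicting $V\ge0$. Hence $x^*\in F$.

\item Each point of $F$ is an equilibrium, because $f$ vanishes there.
Conversely, a constant solution equals its limit, which lies in $F$.
\qedhere
\end{enumerate}
\end{proof}

\begin{remark}[The length bound]
Equality holds in~\eqref{eq:length} for two agents that start less than $1$
apart. Inequality~\eqref{eq:key} uses only that the weights are symmetric and
nonnegative. They need not even be chosen measurably in time, since they are
eliminated before we integrate.
\end{remark}

\subsection{Robustness}\label{sec:robustness}

The \emph{clusters} of a point of $F$ are the maximal sets of agents with a
common opinion, called the \emph{value} of the cluster. The following notion
is taken from~\cite{CF}.

\begin{definition}[Robust equilibrium]
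A point $x^*\in F$ is robust if, for every $x_0\in\real$, every complete
Krasovskii solution of the system with $N+1$ agents that starts at
$(x^*,x_0)$ has a limit with at least as many clusters as $x^*$.
\end{definition}

\begin{theorem}[Robustness condition]\label{th:robust}
A point $x^*\in F$ is robust if and only if any two of its cluster values
differ by more than $2$.
\end{theorem}

The proof is given in the Appendix. In contrast, the threshold stated
in~\cite[Theorem~3]{CF} depends on the sizes of the clusters, and can be less
than $2$.

\begin{example}[Clusters of sizes $1$ and $3$]\label{ex:counter}
For these sizes the threshold of~\cite{CF} is $\frac53\theta$, where $\theta$
is the positive root of $\frac14\theta^5+\frac5{12}\theta=1$. The left-hand
side is increasing and exceeds $1$ at $\frac65$, so $\frac53\theta<2$. That
criterion would make $(0,2,2,2)$ robust. By Theorem~\ref{th:robust}, it is
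not.
\end{example}

\section{Comparison with Earlier Arguments}\label{sec:compare}

This section identifies the steps of the earlier convergence proofs that
inequality~\eqref{eq:key} removes, and explains the discrepancy in
Example~\ref{ex:counter}.

\subsection{Partial Sums and Pairwise Distances}

If $S_k$ is the sum of the $k$ smallest opinions, then
\[
V=(N-1)S_N-2\sum_{k=1}^{N-1}S_k .
\]
Hence $V$ decreases for the same reason that the sums $S_k$ increase
in~\cite{BHT}. That argument is short for proper solutions, but needs further
preparation to cover all Krasovskii solutions. Apart from the description of
the velocities, we need none of the preparation used in earlier proofs.

\begin{itemize}
\item {\bf Ordering.} To differentiate $S_k$, one has to keep track of which
agents are the $k$ lowest. In~\cite{BHT}, ties persist by the definition of a
proper solution, but Krasovskii solutions can break them. In~\cite{CF}, a fixed
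order comes from a differential inequality for $x_j-x_i$, obtained by comparing
sets of neighbors. In~\cite{HT}, the agents are sorted at each time, and an
appendix of the extended version shows that the sorted vector solves an
equation of the original form. Here ties are settled by the fact that a
derivative vanishes at a minimum.

\item {\bf Boundedness.} The proofs in~\cite{BHT,CF,HT} need to know beforehand
that the opinions stay bounded. Here this is a consequence
of~\eqref{eq:length}.

\item {\bf Existence of the limit.} The invariance principle in~\cite{CF} gives
convergence to the set $F$. Convergence to a point then takes a decomposition
of $F$, a study of disconnection times, and conservation of the average.
In~\cite{HT} one passes from the partial sums to the sorted opinions, and from
these to the original ones. A curve of finite length converges with no further
argument.
\end{itemize}

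The theorem of~\cite{HT} is more general than Theorem~\ref{th:convergence}, as
it allows nonsymmetric weights. Our simplification concerns the symmetric case.

\subsection{Sliding Modes and Robustness}

Sliding solutions of~\eqref{eq:HK} were exhibited in~\cite[Example~1]{CF}.
However, case~ii) at the end of the robustness proof in that report rules them
out for an added agent at distance exactly $1$ from the larger cluster. The
velocity of the agent is computed there with its links to that cluster at full
strength. A Krasovskii solution may give those links an intermediate weight,
which keeps the distance equal to $1$ while the smaller cluster approaches.
This is the solution that we use in the Appendix.

In Example~\ref{ex:counter}, this motion does not satisfy $\dot x=f(x)$ almost
everywhere. There is thus no conflict with the size-dependent stability
criterion of~\cite{BHT}, which concerns solutions of the integral equation and
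a perturbing agent of vanishing weight.

\appendix

\section{Proof of Theorem~\ref{th:robust}}

\paragraph{Sufficiency.}
Assume that all cluster values are more than $2$ apart. Divide the $N+1$ agents
into groups by attaching the added agent to a nearest cluster. The intervals
spanned by the initial opinions of the groups are pairwise more than $1$ apart.
Given a complete solution, let $\tau>0$ be the first time at which two agents
of different groups are at distance $1$, with $\tau=\infty$ if there is none.
Before $\tau$, all weights between different groups vanish.

Let $P$ be a group and $c$ its largest initial opinion. Apply~\eqref{eq:sym}
with $r_i=\max\{x_i-c,0\}$ for $i\in P$ and $r_i=0$ otherwise. For almost every
$t<\tau$,
\[
\frac{d}{dt}\,\frac12\sum_{i\in P}r_i^2=\sum_ir_i\dot x_i
=-\frac12\sum_{i,j\in P}a_{ij}(r_i-r_j)(x_i-x_j)\le0 .
\]
The sum of squares is initially zero, so $x_i\le c$ on $[0,\tau)$ for all
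$i\in P$. The same argument applies to the lower endpoint. Each group thus
stays in its initial interval until $\tau$, and continuity forces
$\tau=\infty$. The limit has a cluster value in each of these disjoint
intervals, so $x^*$ is robust.

\paragraph{Necessity.}
Suppose that the condition fails. Then two consecutive clusters $A$ and $B$
have values $p_0<q_0$ with $1\le q_0-p_0\le2$. Replacing $x$ by $-x$ if
necessary, we may assume that their sizes satisfy $n_A\le n_B$.

We construct a solution in which the agents of $A$ share an opinion $p(t)$,
those of $B$ share an opinion $q(t)$, and the added agent has opinion $z(t)$,
with
\[
p_0\le p\le z\le q\le q_0 .
\]
All other agents stay at rest. They are at distance at least $1$ from
$[p_0,q_0]$, so their components of $f$ vanish and they contribute nothing to
the remaining components. Put $u=z-p$ and $w=q-z$, and let $g_\alpha$ be the
velocity given by
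\[
\dot p=u,\qquad \dot z=-n_Au+\alpha n_Bw,\qquad \dot q=-\alpha w .
\]
The solution consists of three arcs, and we restart the clock on each.

\begin{enumerate}[i)]
\item \emph{Sliding.} Take $z(0)=q_0-1$, so that $w(0)=1$ and $u(0)\in[0,1]$.
With $\lambda=n_A/(n_B+1)<1$, let
\[
\dot p=u,\qquad\dot z=\dot q=-\lambda u .
\]
Then $w\equiv1$ and $u(t)=u(0)e^{-(1+\lambda)t}$, and the velocity is
$g_\alpha$ with $\alpha=\lambda u\in[0,1]$. For $t>0$ we have $u<1$ and
$q-p\ge1$, so $f=g_0$ at the current point. If the added agent alone is
displaced to the right by $\delta$, the value of $f$ tends to $g_1$ as
$\delta\to0^+$. Hence $\K f$ contains $g_0$ and $g_1$, and therefore
$g_\alpha=(1-\alpha)g_0+\alpha g_1$. We follow this arc until $u$ has a value
$\varepsilon<1/(2n_B+1)$.

\item \emph{Leaving the discontinuity.} We now follow $g_1$, that is,
\[
\dot u=-(n_A+1)u+n_Bw,\qquad \dot w=n_Au-(n_B+1)w,
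\]
from $(u,w)=(\varepsilon,1)$. The off-diagonal coefficients are positive, so
$u$ and $w$ stay nonnegative. Their sum $q-p=(1+\varepsilon)e^{-t}$ reaches
$1$ at $t_1=\log(1+\varepsilon)\le\varepsilon$. On $[0,t_1]$ we have $w\le2$,
whence
\[
u\le\varepsilon+2n_B\varepsilon<1 .
\]
In turn $\dot w\le n_B-(n_B+1)w$, which gives $w<1$ on $(0,t_1]$. Thus
$g_1=f$ on $(0,t_1]$, and the arc is a solution.

\item \emph{Merging.} The $n=n_A+n_B+1$ moving agents now span an interval of
length $1$. Let $m$ be their average opinion, and for each of them set
\[
x_i(t)=m+(x_i(0)-m)e^{-nt}.
\]
For $t>0$ their mutual distances are less than $1$, so $\dot x=f(x)$.
\end{enumerate}

Along this complete solution, $A$, $B$ and the added agent all converge to
$m$, and the other clusters do not move. The limit has one cluster fewer than
$x^*$, so $x^*$ is not robust. \qed

\end{document}
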